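# Swarm RL: A simpler proof of optimality preservation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the two central theorems of Chourasia's analysis of *Swarm RL*, a class of ensemble reinforcement learning (RL) algorithms. The first says that every algorithm in the class converges to the optimal Q-function from every initialization. We prove it at full strength with one chain of inequalities: after a vanishing constant is subtracted, two swarm updates achieve at least one Bellman update. The argument avoids a gap in the original proof and gives a convergence rate with the best possible exponent. The second theorem, a bound on ensemble regret, cannot be proved as stated, because a one-state example refutes it. Under the conditions that its original proof uses, we derive a stronger bound in a few lines, without Hoeffding's inequality.

## 1 Introduction

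Ensemble methods in RL keep several estimates of the optimal Q-function, called heads. In the Swarm RL class of Chourasia [1], a head may back up any action that it currently values at least as highly as its previous greedy action. This freedom lets the heads coordinate. It is justified by the convergence theorem [1, Theorem 3.2], which is our main subject, and a particular way of using it is motivated by a regret bound [1, Theorem 4.1].

The original convergence proof shows that each update operator is a contraction and then compares upper and lower limits using Fatou's lemma. It infers that the limit exists from the contraction property, which is insufficient when the operators change with time. For instance, the contractions $x\mapsto x/2$ and $x\mapsto (x+1)/2$, applied alternately, send $2/3$ to $1/3$ and back forever. We know of no other proof of the theorem. The later work of Chourasia and Singla [2] returns to the ordinary Q-learning update.

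Other relaxations of the greedy backup have been studied. Bellemare et al. [3] give conditions for preserving optimality, but these force an exact Bellman backup at greedy state-action pairs. Munos et al. [4, Theorem 2] treat increasingly greedy policies, assuming a pessimistic start and that the policies become greedy in the limit. Oren et al. [5] treat general greedification operators over finite horizons.

Our technique comes from the analysis of modified and asynchronous policy iteration [6, 7, 8], where increasing iterates are trapped between two convergent sequences. Tian et al. [9, Theorem 1] give a closely related argument for value iteration with a best-so-far action. Shifting by a constant to remove the condition on the initial estimate is also a known device, used for optimistic policy iteration [10]. Our contribution is to show that these two ideas settle the swarm recursion, with no appeal to the convergence theorems of those works.

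The intuition is that an old greedy action is harmless when all estimates are rising, since it is still worth at least the old maximum. A head then lags the Bellman update by at most one step, and its estimates keep rising. An arbitrary run need not rise, but it differs from a rising run only by constants, which affect no action decision.

After fixing notation, we state the convergence theorem and show that its rate is sharp. We then refute the regret bound and give a corrected version. All proofs are in Appendix A.

## 2 Background

### 2.1 Notation

We keep the setting of [1]. Let $M=(S,A,T,R,\gamma)$ be a Markov Decision Process (MDP) with $\gamma\in[0,1)$ and rewards in $[0,1-\gamma]$. Let $\mathcal Q$ be the set of functions $S\times A\to[0,1]$, and write $E_T$ for expectation over $s'\sim T(\cdot|s,a)$. As the definitions require, functions and policies are measurable and maxima over actions are attained. Inequalities between functions are pointwise, and $\gamma^0=1$.

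For a policy $\pi:S\to A$ and a bounded real function $Q$, put

$$
\begin{aligned}
\mathcal T^\pi Q(s,a)&=R(s,a)+\gamma E_T[Q(s',\pi(s'))],\\
\mathcal TQ(s,a)&=R(s,a)+\gamma E_T[\max_b Q(s',b)].
\end{aligned}\tag{1}
$$

The optimal Q-function $Q^*\in\mathcal Q$ is the fixed point of $\mathcal T$ [8], and $V^*(s)=\max_aQ^*(s,a)$.

Two properties are immediate from (1). First, if $F$ is $\mathcal T$ or any $\mathcal T^\pi$, and $c$ is a constant, then

$$
Q\le Q'\ \Rightarrow\ FQ\le FQ',\qquad F(Q+c)=FQ+\gamma c.\tag{2}
$$

Second,

$$
\mathcal T^\pi Q\le\mathcal TQ,\quad\text{with equality if $\pi$ is greedy for $Q$.}\tag{3}
$$

### 2.2 Swarm RL algorithms

Each head $i\in\mathcal K=\{1,\dots,K\}$ starts from some $Q_0^{(i)}\in\mathcal Q$. Let $g_t^{(i)}$ be a greedy policy for $Q_t^{(i)}$, with ties broken arbitrarily. A *Swarm RL algorithm* performs the updates

$$
Q_{t+1}^{(i)}=\mathcal T^{\pi_t^{(i)}}Q_t^{(i)},\tag{4}
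$$

where $\pi_0^{(i)}=g_0^{(i)}$ and the later policies are subject only to

$$
Q_t^{(i)}(s,\pi_t^{(i)}(s))\ \ge\ Q_t^{(i)}(s,g_{t-1}^{(i)}(s)),\qquad s\in S,\ t\ge1.\tag{5}
$$

These are equations (15)–(17) of [1]. Since $0\le R\le1-\gamma$, every iterate stays in $\mathcal Q$.

## 3 Convergence of the Swarm RL class

The following theorem is [1, Theorem 3.2], strengthened by a uniform rate. It holds for each individual run, so the initialization may be random and the heads may coordinate in any way that (5) permits.

**Theorem 3.1** (Optimality preservation). *For every Swarm RL algorithm, every initialization in $\mathcal Q$, every head $i$ and every $t\ge0$,*

$$
\|Q_t^{(i)}-Q^*\|_\infty\le\frac{2}{1-\gamma}\,\gamma^{\lceil t/2\rceil}.\tag{6}
$$

*In particular, $\lim_{t\to\infty}Q_t^{(i)}$ exists and equals $Q^*$.*

Ordinary value iteration has error at most $\gamma^t$. The halved exponent in (6) is a real cost of allowing old greedy actions, as a linear MDP shows.

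**Proposition 3.2** (Sharpness). *For every $\gamma\in(0,1)$ and $n\ge1$, there is a finite MDP and a Swarm RL run on it with $\|Q_{2n-1}^{(i)}-Q^*\|_\infty\ge\gamma^n$.*

## 4 Regret bound and its correction

Now let the MDP be random and $A$ finite, and fix a state $s$ and a step $t$. Following [1], the action gaps and the ensemble regret are

$$
\Delta_a=E[V^*(s)-Q^*(s,a)]\in[0,1],\qquad
\mathrm{Regret}_t=\sum_{i\in\mathcal K}\sum_{a\in A}\mathbb 1\{\pi_t^{(i)}(s)=a\}\,\Delta_a.\tag{7}
$$

Let $\mathcal P_t$ be the partition of $\mathcal K$ into clusters of heads that choose the same action at $s$. Theorem 4.1 of [1] asserts that $E[\mathrm{Regret}_t]\le B(\mathcal P_t)$, where

$$
B(\mathcal P)=\sum_{\mathcal J\in\mathcal P}\sum_{a\in A}|\mathcal J|\,\Delta_a\,e^{-|\mathcal J|\Delta_a^2/2}.\tag{8}
$$

Since $\mathcal P_t$ is random, one could read this assertion pointwise, conditionally on $\mathcal P_t$, or with an expectation on the right. All three readings fail.

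**Proposition 4.1** (Counterexample). *For every $\gamma\in[0,1)$, there is a distribution on MDPs with one state and two actions such that, for all sufficiently large $K$, every Swarm RL algorithm has $\mathrm{Regret}_t>B(\mathcal P_t)$ at every step and for every outcome. Moreover, $\mathrm{Regret}_t$ is constant. For $\gamma=0$, any $K\ge12$ suffices, and the heads can be exact posterior samples of $Q^*$, as modeled in [1].*

To see what can be saved, set $g_{-1}^{(j)}=g_0^{(j)}$ and define the margins

$$
\chi_a^{(j)}=Q_t^{(j)}(s,a)-Q_t^{(j)}(s,g_{t-1}^{(j)}(s)).\tag{9}
$$

The original proof relies on three conditions.

* **(C1)** $E[\chi_a^{(j)}]=-\Delta_a$ for all $a$ and $j$. This is equation (55) of [1], where it is attributed to posterior sampling.
* **(C2)** For each $a$, the margins $\chi_a^{(1)},\dots,\chi_a^{(K)}$ are independent. This is needed for Hoeffding's inequality in (59) of [1].
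* **(C3)** The partition $\mathcal P_t$ is not random. This is needed to move the expectation inside the sum over clusters in (60) of [1].

Under these conditions, the pointwise estimate behind Markov's inequality already gives a better bound.

**Theorem 4.2** (Corrected regret bound). *Assume (C1) and (C2). For every fixed partition $\mathcal P$ of $\mathcal K$,*

$$
E\big[\mathrm{Regret}_t\cdot\mathbb 1\{\mathcal P_t=\mathcal P\}\big]\ \le\ \sum_{\mathcal J\in\mathcal P}\sum_{a\in A}|\mathcal J|\,\Delta_a(1-\Delta_a)^{|\mathcal J|}\ \le\ B(\mathcal P).\tag{10}
$$

*If (C3) also holds, then $E[\mathrm{Regret}_t]\le B(\mathcal P_t)$.*

Neither (C2) nor (C3) can be dropped from the last statement (Remark A.4). The Set Cover rule of [1] builds its clusters from the heads' random estimates, so (C3) is not available for it in general. Its claimed regret-optimality therefore does not follow from this bound.

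## 5 Concluding remarks

We proved the Swarm RL convergence theorem with no added assumptions. Up to a vanishing constant, every head lies between value iteration run at half speed and value iteration run at full speed. The proof needs no policy improvement theorem, no contraction lemma for the swarm operators and no exchange of limits with expectations. For the regret theorem we do not obtain the original statement, which is false. We obtain a sharper inequality under the three conditions on which the original argument depends.

## References

[1] R. Chourasia. Optimal Swarm RL: An improved Deep Exploration strategy. Preprint, Indian Institute of Technology Guwahati.

[2] R. Chourasia and A. Singla. Unifying ensemble methods for Q-learning via social choice theory. *arXiv:1902.10646*, 2019.

[3] M. G. Bellemare, G. Ostrovski, A. Guez, P. S. Thomas, and R. Munos. Increasing the action gap: New operators for reinforcement learning. In *AAAI*, pages 1476–1483, 2016.

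[4] R. Munos, T. Stepleton, A. Harutyunyan, and M. G. Bellemare. Safe and efficient off-policy reinforcement learning. In *Advances in Neural Information Processing Systems*, 2016.

[5] Y. Oren, M. A. Zanger, P. R. van der Vaart, M. M. Çelikok, W. Böhmer, and M. T. J. Spaan. Value improved actor critic algorithms. *arXiv:2406.01423*, 2024.

[6] M. L. Puterman and M. C. Shin. Modified policy iteration algorithms for discounted Markov decision problems. *Management Science*, 24(11):1127–1137, 1978.

[7] R. J. Williams and L. C. Baird. Analysis of some incremental variants of policy iteration: First steps toward understanding actor-critic learning systems. Technical report, Northeastern University, 1993.

[8] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[9] T. Tian, K. Young, and R. S. Sutton. Doubly-asynchronous value iteration: Making value iteration asynchronous in actions. In *Advances in Neural Information Processing Systems*, 2022.

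[10] D. P. Bertsekas. *Dynamic Programming and Optimal Control*, volume II, 4th edition. Athena Scientific, 2012.

## APPENDICES

## A Theoretical results

**Theorem A.1** (Theorem 3.1 restated). *Every head of every Swarm RL run satisfies $\|Q_t^{(i)}-Q^*\|_\infty\le C\gamma^{\lceil t/2\rceil}$, where $C=2/(1-\gamma)$.*

*Proof.* Fix a head, drop its index, and put

$$
U_t=Q_t-\frac{\gamma^t}{1-\gamma}.
$$

By (2) and (4), $U_{t+1}=\mathcal T^{\pi_t}U_t$. Subtracting a constant preserves comparisons between actions, so $g_t$ is greedy for $U_t$ and (5) holds with $U_t$ in place of $Q_t$.

We have $U_1-U_0=Q_1-Q_0+1\ge0$. Whenever $U_t\ge U_{t-1}$,

$$
U_{t+1}\ \overset{(5)}{\ge}\ \mathcal T^{g_{t-1}}U_t\ \overset{(2)}{\ge}\ \mathcal T^{g_{t-1}}U_{t-1}\ \overset{(3)}{=}\ \mathcal TU_{t-1}\ \overset{(3)}{\ge}\ U_t.\tag{11}
$$

By induction, (11) holds for all $t\ge1$. Hence $\mathcal TU_{t-1}\le U_{t+1}\le\mathcal TU_t$. Iterating these inequalities from $U_0$ and $U_1=\mathcal TU_0$ gives

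$$
\mathcal T^{\lceil t/2\rceil}U_0\ \le\ U_t\ \le\ \mathcal T^{t}U_0.\tag{12}
$$

Since $-1/(1-\gamma)\le U_0\le0$, we have $Q^*-C\le U_0\le Q^*$. By (2) and $\mathcal TQ^*=Q^*$, (12) yields

$$
Q^*-C\gamma^{\lceil t/2\rceil}\ \le\ U_t\ \le\ Q^*.
$$

Adding back $\gamma^t/(1-\gamma)$, which lies in $[0,C\gamma^{\lceil t/2\rceil}]$, proves the theorem. □

**Proposition A.2** (Proposition 3.2 restated). *For $\gamma\in(0,1)$ and $n\ge1$, some Swarm RL run on a finite MDP has error at least $\gamma^n$ at step $2n-1$.*

*Proof.* Take states $0,1,\dots,n,\bot$ and actions *go* and *quit*. States $0$ and $\bot$ are absorbing. From a state $k\ge1$, *go* leads to $k-1$ and *quit* leads to $\bot$. The reward is $1-\gamma$ at state $0$ and zero elsewhere, so $Q^*(n,\textit{go})=\gamma^n$.

Start from $Q_0=0$, break ties in favor of *quit*, and take $\pi_t=g_{t-1}$ for $t\ge1$. Then $Q_t(k,\textit{quit})=0$ for all $t$ and all $k\ge1$.

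We claim that $Q_t(k,\textit{go})=0$ for $t\le2k-1$. For $k=1$, this follows from $Q_0=0$. If it holds for some $k<n$, then $g_t(k)=\textit{quit}$ for $t\le2k-1$, so $\pi_t(k)=\textit{quit}$ for $t\le2k$. For these $t$,

$$
Q_{t+1}(k+1,\textit{go})=\gamma\,Q_t(k,\textit{quit})=0,
$$

which gives the claim for $k+1$. Thus $Q_{2n-1}(n,\textit{go})=0$. □

**Proposition A.3** (Proposition 4.1 restated). *For some distribution on one-state, two-action MDPs and all large $K$, the ensemble regret is constant and always exceeds $B(\mathcal P_t)$. For $\gamma=0$, this holds for $K\ge12$, even when the heads are posterior samples.*

*Proof.* Let the reward vector be $(1-\gamma,0)$ or $(0,1-\gamma)$, each with probability $1/2$. Then $Q^*$ is $(1,\gamma)$ or $(\gamma,1)$, so both gaps equal $\delta=(1-\gamma)/2$. By (7), $\mathrm{Regret}_t=K\delta$ whatever the heads choose.

There are at most two clusters, so (8) has at most four terms. Each is at most

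$$
\max_{x\ge0}\ x\delta e^{-x\delta^2/2}=\frac{2}{e\delta}.
$$

Therefore $B(\mathcal P_t)\le8/(e\delta)<K\delta$ once $K>8/(e\delta^2)$. For $\gamma=0$, this threshold is $32/e<12$.

Finally, for $\gamma=0$, let the $Q_0^{(i)}$ be independent copies of $R=Q^*$, also independent of $R$. At $t=0$, the heads are samples from the prior. For $t\ge1$, (4) gives $Q_t^{(i)}=R$. One observed reward determines $R$, so these too are exact posterior samples. □

**Remark A.4.** Consider the last example, with $\gamma=0$ and $K\ge12$.

* At $t=0$, we have $\chi_a^{(j)}=Q_0^{(j)}(s,a)-1$, so (C1) and (C2) hold. Hence (C3) cannot be dropped.
* At $t\ge2$, we have $\chi_a^{(j)}=R(s,a)-1$, and (5) forces every head to choose the rewarding action, so (C1) and (C3) hold. Hence (C2) cannot be dropped.
* At $t=1$, we have $E[\chi_a^{(j)}]=E[R(s,a)-R(s,g_0^{(j)}(s))]=0\ne-\Delta_a$. Hence posterior sampling alone does not imply (C1).

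**Theorem A.5** (Theorem 4.2 restated). *Under (C1) and (C2), inequality (10) holds for every fixed partition $\mathcal P$. Under (C3) as well, $E[\mathrm{Regret}_t]\le B(\mathcal P_t)$.*

*Proof.* The variable $1+\chi_a^{(j)}$ is nonnegative because $Q_t^{(j)}\in\mathcal Q$. It is at least $1$ when head $j$ chooses $a$, by (5) if $t\ge1$ and by $\pi_0^{(j)}=g_0^{(j)}$ if $t=0$. So $\mathbb 1\{\pi_t^{(j)}(s)=a\}\le1+\chi_a^{(j)}$.

On the event $\mathcal P_t=\mathcal P$, all heads in a block of $\mathcal P$ choose the same action. Consequently,

$$
\mathrm{Regret}_t\cdot\mathbb 1\{\mathcal P_t=\mathcal P\}\ \le\ \sum_{\mathcal J\in\mathcal P}\sum_{a\in A}|\mathcal J|\,\Delta_a\prod_{j\in\mathcal J}\big(1+\chi_a^{(j)}\big).\tag{13}
$$

By (C1) and (C2), the product has expectation $(1-\Delta_a)^{|\mathcal J|}$, which gives the first inequality in (10). The second follows from $1-x\le e^{-x}\le e^{-x^2/2}$ on $[0,1]$. Under (C3), take $\mathcal P=\mathcal P_t$. □

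### A.1 Open questions

**Sampled updates.** Theorem 3.1, like the original theorem, concerns exact updates of all state-action pairs at once. If only one pair is updated per step, a constant shift no longer stays constant across pairs. Convergence from an arbitrary start would then need a different argument.

**Regret of the Set Cover rule.** Proposition 4.1 refutes the bound that motivated this rule, but it does not show that the rule performs badly. We leave open whether minimizing the number of clusters reduces cumulative regret.
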